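# Sharp complexity exponents for box-constrained optimal control of the heat equation via a randomized Crank–Nicolson finite element method

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control problem; Parabolic equation; Crank–Nicolson; Sparse grids; Two-grid method; Complexity

## Abstract

Distributed control of the heat equation with pointwise control bounds is studied on a convex polygon or polyhedron in $\mathbb R^d$. The source and the target lie in $H^s(0,T;L^2(\Omega))$ with $0<s\le1$, the initial value lies in $H^2\cap H_0^1$, and the data are accessed through linear functionals. Nothing is assumed about the active set. We construct a randomized Crank–Nicolson finite element method that approximates control, state and adjoint state with root mean square $L^2$ error $\varepsilon$. Up to logarithms it needs $O(\varepsilon^{-\gamma})$ operations, where $\gamma=\max\{d/2,(d+2)/(2+2s)\}$. For $d=3$ and $s>2/3$ there is no logarithm: the error $O(h^2)$ costs $O(h^{-3})$ operations, as for one Poisson equation. If the control acts on the whole domain and its bounds have opposite signs, no algorithm has a smaller exponent.

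## 1. Introduction

Heating, cooling and diffusion processes are usually steered by actuators of limited power, which leads to parabolic control problems with control bounds. Their optimality systems couple a forward and a backward equation, so all time levels have to be treated together. A basic question is whether this makes them more expensive than stationary problems.

For elliptic problems, error analysis goes back to Falk [2]. Second order in the mesh size $h$ is reached by variational discretization [3] or by postprocessing [4]. For parabolic problems, Meidner and Vexler [5] proved the order $h^2+\Delta t$. For controls depending only on time, second order in $\Delta t$ was obtained in [6,7] and nearly third order in [8].

Zhang, Zhao and Hou [1] studied the Crank–Nicolson scheme for controls depending on space and time. They give the order $h^2+\Delta t^2$ for variational discretization, assuming that state and adjoint state belong to $H^3(0,T;L^2)\cap H^2(0,T;H^2)$. Even then, the error $O(h^2)$ takes $h^{-d-1}$ unknowns. Fast solvers such as [9,10] bring the work close to the number of space-time unknowns, but do not reduce that number.

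For linear problems, sparse space-time grids and tensor product wavelets can remove the cost of the time variable [11,12]. This includes control problems without inequality constraints [13]. Control bounds destroy the mixed smoothness on which these methods rest, because the control has kinks along unknown moving surfaces. We know of no earlier result that removes the cost of time in their presence.

In this paper we treat the problem

$$\min_{u\in U_{ad}}\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\alpha2\|u\|_{L^2(Q)}^2 \tag{1.1}$$

subject to

$$y_t-\Delta y=f+Bu\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0. \tag{1.2}$$

Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded convex polygon or polyhedron, $Q=\Omega\times(0,T)$ and $\alpha>0$. The admissible set is $U_{ad}=\{u\in L^2(Q):u_a\le u\le u_b\}$ with constants $u_a<u_b$. The operator $B$ multiplies by a function of $x$ that is piecewise constant on the initial mesh.

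Let $f,y_d\in H^s(0,T;L^2(\Omega))$ with $0<s\le1$, and let $y_0\in H^2\cap H_0^1$. Count the evaluation of a linear functional of the data as one operation. We prove that root mean square error $\varepsilon$ in $L^2(Q)$ can be reached, up to logarithms, in $O(\varepsilon^{-\gamma})$ operations, where

$$\gamma=\max\Big\{\frac d2,\ \frac{d+2}{2+2s}\Big\}. \tag{1.3}$$

For $B=I$ and $u_a<0<u_b$ this exponent is optimal. In that case it equals the exponent $d/2$ of the Poisson equation with $L^2$ data exactly when $s\ge2/d$. For $d=3$ and $s>2/3$, the method solves only four linear systems on the finest mesh.

The case $s=1$ contains the data class of [1, Assumption 2.1]. The table gives the orders for this case. The first four rows are worst-case lower bounds for $B=I$ and $u_a<0<u_b$, over a sufficiently large ball of data.

| | $d=2$ | $d=3$ |
|---|---|---|
| Dimension of a fixed linear control space | $\varepsilon^{-2}$ | $\varepsilon^{-8/3}$ |
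| Dimension of a space-time tensor product space for the adjoint | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}$ |
| Nodes of a fixed quadrature rule for the control | $\varepsilon^{-6/5}$ | $\varepsilon^{-8/5}$ |
| Operations of any algorithm | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ |
| **Operations of the present method** | $\varepsilon^{-1}\log^3(1/\varepsilon)$ | $\varepsilon^{-3/2}$ |

The method borrows the combination technique [14], two-grid correction [15] and stratified sampling [16]. The use of a coarse deterministic solution as a control variate follows Heinrich and Mathé [17], who treated linear integral equations. The point here is that a single correction on the coarse grid, with one random point per cell, squares the error whatever the active set looks like.

Section 2 describes the method. Section 3 contains the error and cost estimates. Section 4 gives examples that prove the lower bounds.

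## 2. Optimal control problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and use $\|\cdot\|$ also for operator norms in $L^2$. A subscript $\Omega$ refers to $L^2(\Omega)$. The space $\mathcal H^s=H^s(0,T;L^2(\Omega))$, with norm $\|\cdot\|_s$, is the interpolation space between $L^2(Q)$ and $\mathcal H^1$.

Let $\mathcal T_l$, $l\ge0$, be nested, shape-regular, quasi-uniform simplicial meshes obtained by uniform refinement. Their mesh sizes are comparable to $h_l=2^{-l}$. Let $V_l\subset H_0^1(\Omega)$ be the spaces of continuous piecewise linear functions, and put $V_{-1}=\{0\}$.

**Assumption 2.1.** We have $Bu=bu$, where $b=b(x)$ is constant on each element of $\mathcal T_0$. For some $0<s\le1$ and $\Lambda>0$,
$$y_0\in H^2(\Omega)\cap H_0^1(\Omega),\qquad \|f\|_s+\|y_d\|_s+\|y_0\|_{H^2(\Omega)}\le\Lambda .$$

This assumption holds throughout. Constants $c,C>0$ depend only on $\Omega,T,\alpha,u_a,u_b,b,s,\Lambda$ and the mesh family.

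We may take $y_0=0$. Indeed, $y-y_0$ is the optimal state for the data $(f+\Delta y_0,\,y_d-y_0,\,0)$, with the same control and adjoint state. Adding the nodal interpolant of $y_0$ on the finest mesh to the computed state contributes an error $O(h^2)$.

Let $Sg$ solve the heat equation with source $g$ and zero initial and boundary values. Both $S$ and $S^*$ map $L^2(Q)$ boundedly into $\mathcal H^1$. Define
$$\Phi(q)=\max\{u_a,\min\{u_b,-bq/\alpha\}\}.$$
This map is pointwise bounded and Lipschitz continuous, and
$$b\,(\Phi(q)-\Phi(q'))\,(q-q')\le0. \tag{2.1}$$

**Lemma 2.1.** *The problem has a unique solution, characterized by*
$$y=S(f+Bu),\qquad p=S^*(y-y_d),\qquad u=\Phi(p). \tag{2.2}$$
*Moreover, $\|y\|_1+\|p\|_1+\|u\|_1\le C$.*

**Proof.** The characterization is classical [18]. Since $u$ is bounded, the three equations give the bounds for $y$, $p$ and $u$ in turn. ∎

No further regularity of the solution will be used.

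For a power of two $N\ge2$, define a time grid by
$$t_j=\frac T2\Big(\frac{2j}N\Big)^3,\qquad t_{N-j}=T-t_j,\qquad 0\le j\le N/2 .$$
These grids are nested and symmetric. With $I_j=(t_{j-1},t_j]$ and $\Delta t_j=|I_j|$,
$$4TN^{-3}=t_1\le\Delta t_j\le CN^{-1},\qquad \Delta t_j\le CN^{-1}t^{2/3}\quad(t\in I_j,\ j\ge2). \tag{2.3}$$
Let $\Pi_N$ denote averaging over the intervals, and $\mathcal I_N$ piecewise linear interpolation in time. Let $W_{l,N}$ consist of the $V_l$-valued functions that are constant on each $I_j$.

The Crank–Nicolson solution for a source $g$ is given by $Y^0=0$ and
$$\Big(\frac{Y^j-Y^{j-1}}{\Delta t_j},w\Big)_\Omega+\Big(\nabla\frac{Y^j+Y^{j-1}}2,\nabla w\Big)_\Omega=\frac1{\Delta t_j}\int_{I_j}(g,w)_\Omega\,dt\qquad\forall w\in V_l, \tag{2.4}$$
with $Y^j\in V_l$. Let $Y$ be the piecewise linear function with these nodal values. We set
$$S_{l,N}g=\Pi_NY\in W_{l,N},\qquad D_{l,N}=S_{l,N}-S_{l-1,N}.$$

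**The sparse operator.** Fix an even $L\ge2$. Put $h=2^{-L}$, $\delta=\frac12\min\{s,|ds-2|\}$ and
$$\rho_l=\begin{cases}2^{-\delta(L-l)},&s>2/d,\\ 1/L,&s=2/d,\\ 2^{-\delta|l-L/(1+s)|},&s<2/d.\end{cases}$$
Then $\rho_l\le1$ and $\sum_{l=0}^L\rho_l\le C$. Let $N_l\ge2$ be the smallest power of two with
$$\min\{h_l^{2s}N_l^{-1},\ h_l^2N_l^{-s}\}\le\rho_lh^2. \tag{2.5}$$
The sequence $N_l$ is nonincreasing because $\delta\le2s$. Also, (2.5) implies
$$h_l^2N_l^{-1}\le\rho_lh^2. \tag{2.6}$$
We define $\widehat S=\sum_{l=0}^LD_{l,N_l}$.

**The coarse grid.** Put $H=h^{1/2}$. Let $\kappa=1$ if $d=3$ and $\kappa=L$ if $d=2$. Let $N_c$ be the smallest power of two with $N_c\ge\kappa/h$, and set
$$S_c=S_{L/2,N_c},\qquad W_c=W_{L/2,N_c}.$$
Denote the space-time cells $K\times I_j$ of this grid by $Q_1,\dots,Q_M$. Then
$$M\le C\kappa h^{-1-d/2},\qquad |Q_i|\le C\kappa^{-1}hH^d. \tag{2.7}$$
Choose independent, uniformly distributed points $z_i\in Q_i$. For a function $v$, define $Rv\in W_c$ by
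$$(Rv,w)=\langle v,w\rangle:=\sum_{i=1}^M|Q_i|\,v(z_i)w(z_i)\qquad\forall w\in W_c .$$

**The method.**

1. Solve the variational discretization on the coarse grid:
$$\tilde y=S_c(f+B\tilde u),\qquad \tilde p=S_c^*(\tilde y-y_d),\qquad \tilde u=\Phi(\tilde p). \tag{2.8}$$

2. Compute one state and one adjoint state on the sparse grid:
$$\hat y=\sum_{l=0}^LD_{l,N_l}\big(f+B\Phi(\Pi_{N_l}\tilde p)\big),\qquad \hat p=\widehat S^*(\hat y-y_d). \tag{2.9}$$

3. Find $\eta\in W_c$ with
$$\eta=S_cRB\big(\Phi(\hat p+S_c^*\eta)-\tilde u\big), \tag{2.10}$$
and set $Y_h=\hat y+\eta$, $\ P_h=\hat p+S_c^*\eta$, $\ U_h=\Phi(P_h)$.

Equation (2.10) is the optimality system for minimizing
$$\tfrac12\|S_cRB(v-\tilde u)\|^2+\langle B\hat p,v\rangle+\tfrac\alpha2\langle v,v\rangle$$
over the $M$ values $v(z_i)\in[u_a,u_b]$. Thus all optimization takes place on the coarse grid. As in [3], the admissible control $U_h$ is represented through the adjoint state.

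## 3. Error estimates for the optimal control problem

We begin with some auxiliary operators. Let $\pi_l$ be the $L^2(\Omega)$ projection onto $V_l$, let $A_l$ be the discrete negative Laplacian on $V_l$, and put $G_l=A_l^{-1}\pi_l$, with $G_{-1}=0$. Each $G_l$ is self-adjoint and nonnegative. We use two standard estimates [19]: the elliptic $L^2$ error estimate on convex domains, and the discrete Sobolev inequality. They give
$$\|G_l-G_{l-1}\|\le Ch_l^2,\qquad \|w\|_{L^\infty(\Omega)}\le C\kappa^{1/2}H^{1-d/2}\|\nabla w\|_\Omega\quad(w\in V_{L/2}). \tag{3.1}$$

Let $S_lg$ be the solution of $v_t+A_lv=\pi_lg$, $v(0)=0$, and put $D_l=S_l-S_{l-1}$. With $Y$ from (2.4), define
$$\begin{aligned}E_lg&=g-\partial_tS_lg=A_lS_lg+(I-\pi_l)g,\\ E_{l,N}g&=\Pi_Ng-Y_t=A_lS_{l,N}g+(I-\pi_l)\Pi_Ng .\end{aligned}$$

**Lemma 3.1.** *The solution of (2.4) satisfies*
$$\|Y_t\|,\quad\|A_l\Pi_NY\|,\quad\max_j\|\nabla Y^j\|_\Omega\ \le\ \|\pi_lg\|. \tag{3.2}$$
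*We have $\|E_l\|,\|E_{l,N}\|\le1$. Moreover, $S_{l,N}^*=JS_{l,N}J$, where $(Jg)(t)=g(T-t)$.*

**Proof.** The scheme reads $Y_t+A_l\Pi_NY=\pi_l\Pi_Ng$. Square it and integrate over $\Omega\times(0,t_j)$. The cross term equals $\|\nabla Y^j\|_\Omega^2$, which gives (3.2). The two parts of $E_{l,N}g$ are orthogonal, so $\|E_{l,N}\|\le1$. The same argument applies to $E_l$.

Let $Z$ be the piecewise linear solution of $-Z_t+A_l\Pi_NZ=\pi_l\Pi_Ng'$ with $Z(T)=0$. Then
$$(Y_t,\Pi_NZ)=(Y_t,Z)=-(Y,Z_t)=-(\Pi_NY,Z_t).$$
Hence $(g,\Pi_NZ)=(\Pi_NY,g')$. The last claim follows from the symmetry of the grid. ∎

**Lemma 3.2.** *We have*
$$D_l=E_l(G_l-G_{l-1})E_{l-1},\qquad D_{l,N}=E_{l,N}(G_l-G_{l-1})E_{l-1,N}. \tag{3.3}$$
*Consequently, $\|D_l\|+\|D_{l,N}\|+\|S-S_l\|\le Ch_l^2$.*

**Proof.** Let $Y_k$ solve (2.4) in $V_k$, so that $\Pi_NY_k=G_k(\Pi_Ng-\partial_tY_k)$. The difference $e=Y_l-Y_{l-1}$ satisfies
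$$G_le_t+\Pi_Ne=(G_l-G_{l-1})E_{l-1,N}g=:g'.$$
The function $g'$ takes values in $V_l$, and $G_le$ solves (2.4) with source $g'$. Therefore
$$\Pi_Ne=A_lS_{l,N}g'=E_{l,N}g'.$$
Omitting $\Pi_N$ in this argument proves the first identity. The bounds follow from (3.1), Lemma 3.1 and the strongly convergent series $S-S_l=\sum_{k>l}D_k$. ∎

For continuous $w:[0,T]\to L^2(\Omega)$, put
$$|||w|||=\max_t\|w(t)\|_\Omega+\|t^{2/3}w_t\|.$$

**Lemma 3.3.** *We have $\|S_l-S_{l,N}\|\le CN^{-1}$. If $E_lg$ is continuous in time and $|||E_lg|||<\infty$, then*
$$\|(E_l-E_{l,N})g\|\le CN^{-1}|||E_lg|||. \tag{3.4}$$

**Proof.** Let $v=S_lg$ and $e=Y-\mathcal I_Nv$. Since $(\mathcal I_Nv)_t=\Pi_Nv_t$,
$$e_t+A_l\Pi_Ne=A_l\Pi_N(v-\mathcal I_Nv),\qquad e(0)=0.$$
For $k=0,1$, applying (3.2) to $A_l^{k-1}e$ gives $\|A_l^k\Pi_Ne\|\le\|A_l^k(v-\mathcal I_Nv)\|$. Now write
$$v-\Pi_NY=(v-\Pi_Nv)+\Pi_N(v-\mathcal I_Nv)-\Pi_Ne.$$
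It follows that
$$\|A_l^k(v-\Pi_NY)\|\le\|(I-\Pi_N)A_l^kv\|+2\|(I-\mathcal I_N)A_l^kv\|. \tag{3.5}$$
The case $k=0$, with $\|v_t\|\le\|g\|$, proves the first claim.

Next, use the maximum of $\|w(t)\|_\Omega$ on $I_1$, and the Poincaré inequality with (2.3) on the other intervals. This gives
$$\|w-\Pi_Nw\|+\|w-\mathcal I_Nw\|\le CN^{-1}|||w|||. \tag{3.6}$$
We have
$$(E_l-E_{l,N})g=A_l(v-\Pi_NY)+(I-\Pi_N)(I-\pi_l)g,$$
where $A_lv=\pi_lE_lg$ and $(I-\pi_l)g=(I-\pi_l)E_lg$. So (3.5) with $k=1$ and (3.6) imply (3.4). ∎

The next theorem shows that the space and time errors multiply. It needs no relation between $h_l$ and $N$, and no condition on $g(0)$.

**Theorem 3.1.** *For $0\le\sigma\le1$ and $g\in\mathcal H^\sigma$,*
$$\|(D_l-D_{l,N})g\|\le C\min\{h_l^{2\sigma}N^{-1},\ h_l^2N^{-\sigma}\}\,\|g\|_\sigma .$$

**Proof.** The case $\sigma=0$ follows from Lemmas 3.2 and 3.3. By interpolation it remains to treat $\sigma=1$. We first show
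$$|||E_{l-1}g|||\le C\|g\|_1,\qquad |||D_lg|||\le Ch_l^2\|g\|_1. \tag{3.7}$$

Write $g=g_0+g_1$, where $g_0=g(0)$ is constant in time. Each $E_k$ preserves the space $\{w\in\mathcal H^1:w(0)=0\}$ and commutes with $\partial_t$ on it. Hence (3.7) for $g_1$ follows from $\|E_k\|\le1$ and (3.3).

For $g_0$, consider the equations on $(0,\infty)$. Under the Laplace transform, $E_k$ becomes multiplication by $(I+zG_k)^{-1}$. This operator has norm at most $\sqrt2$ for $|\arg z|\le3\pi/4$. Thus $E_{l-1}g_0$ and $h_l^{-2}D_lg_0$ both have the form
$$w(t)=\frac1{2\pi i}\int_\Gamma e^{zt}\,m(z)g_0\,\frac{dz}z,$$
with $m$ holomorphic and $\|m(z)\|\le C$ in that sector. Take for $\Gamma$ the rays $|\arg z|=3\pi/4$, $|z|\ge1/t$, joined by the arc $|z|=1/t$ in the sector. Then
$$\|w(t)\|_\Omega+t\|w_t(t)\|_\Omega\le C\|g_0\|_\Omega.$$
Since $t^{-1/3}\in L^2(0,T)$, this proves (3.7).

By (3.3),
$$D_l-D_{l,N}=(E_l-E_{l,N})(G_l-G_{l-1})E_{l-1}+E_{l,N}(G_l-G_{l-1})(E_{l-1}-E_{l-1,N}).$$
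Applying (3.4) to both terms yields
$$\|(D_l-D_{l,N})g\|\le CN^{-1}\big(|||D_lg|||+h_l^2\,|||E_{l-1}g|||\big)\le Ch_l^2N^{-1}\|g\|_1.\qquad∎$$

**Theorem 3.2.** *We have*
$$\|(S-\widehat S)g\|\le Ch^2\|g\|_s,\qquad \|S-\widehat S\|+\|S-S_c\|\le Ch.$$
*The same bounds hold for the adjoint operators.*

**Proof.** Write
$$S-\widehat S=(S-S_L)+\sum_{l=0}^L(D_l-D_{l,N_l}).$$
Lemma 3.2, Theorem 3.1 with $\sigma=s$, and (2.5) give the first bound. With $\sigma=0$ and (2.6) we get
$$\|S-\widehat S\|\le Ch^2+C\sum_{l=0}^L\min\{h^2h_l^{-2},h_l^2\}\le Ch.$$
Lemmas 3.2 and 3.3 give $\|S-S_c\|\le C(H^2+N_c^{-1})\le Ch$. The adjoints are obtained by conjugation with $J$, which is an isometry of $\mathcal H^s$. ∎

### 3.1. Variational discretization on the coarse grid

Steps 1 and 3 ask for zeros of the maps
$$\begin{aligned}F_1(w)&=w-S_c\big(f+B\Phi(S_c^*(w-y_d))\big),&&w\in L^2(Q),\\ F_3(w)&=w-S_cRB\big(\Phi(\hat p+S_c^*w)-\tilde u\big),&&w\in W_c.\end{aligned}$$

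**Lemma 3.4.** *Let $F$ be $F_1$ or $F_3$, with any choice of points $z_i\in Q_i$. Then $F$ has a unique zero $w_F$, and*
$$\|w-w_F\|\le\|F(w)\|\qquad\text{for all }w.$$
*There is $C_0>1$, independent of $h$ and of the points, such that $w\mapsto w-C_0^{-2}F(w)$ is a contraction with factor $(1-C_0^{-2})^{1/2}$.*

**Proof.** On each cell, a function $w\in W_c$ is affine in $x$ and constant in $t$. Hence $\langle w,w\rangle\le C\|w\|^2$, and therefore $\|Rv\|^2\le C\langle v,v\rangle$. Both maps thus have a Lipschitz constant $C_0$ as stated.

Integrate (2.1) over $Q$ for $F_1$, and sum it with the weights $|Q_i|$ for $F_3$. In both cases,
$$(F(w)-F(w'),w-w')\ge\|w-w'\|^2.$$
Expanding the square gives the contraction property, and hence the unique zero. Taking $w'=w_F$ gives the error bound. ∎

**Theorem 3.3.** *The solution of (2.8) satisfies*
$$\|y-\tilde y\|+\|p-\tilde p\|+\|u-\tilde u\|\le Ch. \tag{3.8}$$
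*With $r=B(u-\tilde u)$, the functions in (2.9) satisfy*
$$\|\hat y+S_cr-y\|+\|\hat p+S_c^*S_cr-p\|\le Ch^2. \tag{3.9}$$

**Proof.** By (2.2),
$$F_1(y)=(S-S_c)(f+Bu)+S_cB\big(\Phi(S^*(y-y_d))-\Phi(S_c^*(y-y_d))\big).$$
Lemma 3.4 and Theorem 3.2 give $\|y-\tilde y\|\le Ch$. The bounds for $\tilde p$ and $\tilde u$ then follow from (2.8).

Next we claim that, for every power of two $N\ge2$,
$$\|\tilde p-\Pi_N\tilde p\|\le CN^{-1}. \tag{3.10}$$
The left side vanishes if $N\ge N_c$. By Lemma 3.1, $\tilde p=\Pi_{N_c}Z$ with $\|Z_t\|\le C$. For $N<N_c$ we therefore have $\tilde p-\Pi_N\tilde p=\Pi_{N_c}(Z-\Pi_NZ)$, which proves (3.10).

Now
$$\hat y+S_cr-y=(\widehat S-S)(f+Bu)+(S_c-\widehat S)r+\sum_{l=0}^LD_{l,N_l}B\big(\Phi(\Pi_{N_l}\tilde p)-\Phi(\tilde p)\big).$$
The first term is $O(h^2)$ by Theorem 3.2 and Lemma 2.1. The second is $O(h^2)$ because $\|S_c-\widehat S\|$ and $\|r\|$ are both $O(h)$. By Lemma 3.2, (3.10) and (2.6), the sum is bounded by $C\sum_lh_l^2N_l^{-1}\le Ch^2$.

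Finally,
$$\hat p+S_c^*S_cr-p=(\widehat S^*-S^*)(y-y_d)+\widehat S^*(\hat y+S_cr-y)+(S_c^*-\widehat S^*)S_cr,$$
and the same estimates show that each term is $O(h^2)$. ∎

### 3.2. Sampled control discretization

By (3.9), only the coarse function $S_cr$ is still missing. We show that Step 3 recovers it.

We use Bernstein's inequality in a Hilbert space [20]. Let $\zeta_i$ be independent and centred, with $\|\zeta_i\|\le a$ and $\sum_i\mathbb E\|\zeta_i\|^2\le a^2$. Then
$$\mathbb P\Big(\Big\|\sum_i\zeta_i\Big\|\ge\mu a\Big)\le2\exp\Big(-\frac{\mu^2}{2+2\mu/3}\Big)\qquad(\mu>0). \tag{3.11}$$

**Theorem 3.4.** *Under Assumption 2.1, the error $\mathcal E=\|u-U_h\|+\|y-Y_h\|+\|p-P_h\|$ satisfies*
$$(\mathbb E\,\mathcal E^2)^{1/2}\le Ch^2,\qquad \mathbb P(\mathcal E>C\lambda h^2)\le2e^{-\lambda}\quad(\lambda\ge1).$$

**Proof.** Put
$$r^*=B\big(\Phi(\hat p+S_c^*S_cr)-\tilde u\big).$$
This function does not depend on the random points. By (3.8), (3.9) and the control bounds,
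$$\|r^*-r\|\le Ch^2,\qquad\|r^*\|\le Ch,\qquad|r^*|\le C.$$
Since $F_3(S_cr)=S_cr-S_cRr^*$, Lemma 3.4 gives
$$\|\eta-S_cr\|\le Ch^2+\|X\|,\qquad X=S_cRr^*-S_cr^*.$$
Together with (3.9) and the Lipschitz continuity of $\Phi$, this shows
$$\mathcal E\le C(h^2+\|X\|). \tag{3.12}$$

Let $k_z\in W_c$ represent evaluation at $z$, so that $(k_z,w)=w(z)$ for $w\in W_c$. By Lemma 3.1 and (3.1),
$$\|S_ck_z\|=\sup_{\|g\|=1}|(S_c^*g)(z)|\le C\kappa^{1/2}H^{1-d/2}.$$
We have $S_cRr^*=\sum_i\xi_i$ with the independent terms
$$\xi_i=|Q_i|\,r^*(z_i)\,S_ck_{z_i}.$$
The function $\int_Qr^*(z)k_z\,dz$ is the $L^2$ projection of $r^*$ onto $W_c$. Hence $\sum_i\mathbb E\xi_i=S_cr^*$, and $X=\sum_i(\xi_i-\mathbb E\xi_i)$.

Using (2.7) and $H^2=h$, we obtain
$$\sum_i\mathbb E\|\xi_i\|^2\le C\kappa H^{2-d}\sum_i|Q_i|\int_{Q_i}|r^*|^2\le Ch^2\|r^*\|^2\le Ch^4.$$
Since $d\ge2$, we also have
$$\|\xi_i\|\le ChH^{1+d/2}\le Ch^2.$$
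Independence gives $\mathbb E\|X\|^2\le Ch^4$. Inequality (3.11), with $a=Ch^2$ and $\mu=3\lambda$, gives the tail bound for $\|X\|$. Both claims now follow from (3.12). ∎

### 3.3. Computational cost

We charge one unit for a real arithmetic operation, a comparison, a uniform random number, or the value of a continuous linear functional of the data. Point values of $f$ and $y_d$ need not exist under Assumption 2.1. The method uses only the nodal values of $y_0$ and *moments* of the data, that is, integrals against the local basis functions of the spaces $W_{l,N}$.

We need the following multigrid result [21], valid for convex domains and the meshes above. Consider $(I+\tau A_l)w=v$ with $0<\tau\le T$. A fixed number of W-cycles with sufficiently many damped Jacobi steps halves the $L^2(\Omega)$ error. This costs $O(h_l^{-d})$ operations, uniformly in $l$ and $\tau$.

Define
$$n(h)=\begin{cases}h^{-d},&s>2/d,\\ h^{-d}L^{1+d/2},&s=2/d,\\ h^{-(d+2)/(1+s)},&s<2/d.\end{cases}$$

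**Theorem 3.5.** *Under Assumption 2.1, the method can be carried out with inexact solves for which Theorem 3.4 remains valid. It then uses $O(n(h))$ functionals of the data and $O(n(h)L)$ operations. If $d=3$ and $s>2/3$, it uses $O(h^{-3})$ operations. Afterwards, $U_h$, $Y_h$ and $P_h$ can be evaluated at any point in $O(L)$ operations.*

**Proof.** *(i) Unknowns.* Put $n_l=h_l^{-d}N_l$. By (2.5),
$$N_l\le2\min\Big\{\frac{h_l^{2s}}{\rho_lh^2},\ \Big(\frac{h_l^2}{\rho_lh^2}\Big)^{1/s}\Big\}.$$
For $s\ge2/d$, the second entry gives
$$n_l\le2h^{-d}\,2^{-(d-2/s)(L-l)}\rho_l^{-1/s}. \tag{3.13}$$
For $s<2/d$, put $l_*=L/(1+s)$. The two entries give
$$n_l\le2h^{-(d+2)/(1+s)}\begin{cases}2^{-(d-2s-\delta)(l_*-l)},&l\le l_*,\\ 2^{-(2-ds-\delta)(l-l_*)/s},&l\ge l_*,\end{cases}$$
and here $d-2s\ge2-ds>\delta$. In all cases $\sum_ln_l\le Cn(h)$ and $\log N_l\le CL$. By (2.7), also $ML\le Cn(h)$.

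*(ii) Crank–Nicolson solves.* Let $l\le L$, and let the moments of $g$ be given. We claim that $S_{l,N}g$ and $S_{l,N}^*g$ can be computed with error $C2^{l-L}h^2\|g\|$ in
$$O\big(h_l^{-d}N(1+L-l+\log N)\big) \tag{3.14}$$
operations.

One time step consists of solving
$$(I+\tau A_l)w=v,\qquad \tau=\frac{\Delta t_j}2,\qquad v=Y^{j-1}+\frac12\int_{I_j}\pi_lg\,dt,$$
and setting $Y^j=2w-Y^{j-1}$. The Galerkin solution of this problem in $V_k$ is $w_k=v-\tau(G_k+\tau)^{-1}v$. The resolvent identity and (3.1) give
$$\|w_k-w_{k-1}\|_\Omega\le Ch_k^2\tau^{-1}\|v\|_\Omega.$$

Let $0<\theta\le1/2$. Solve exactly on level $0$. On each further level, start from the preceding result and apply $O(\log(1/\theta))$ cycles. By induction, the error on level $k$ is at most $\theta h_k^2\tau^{-1}\|v\|_\Omega$.

Take $\theta=c\,8^{l-L}N^{-4}$. By (2.3), the error on level $l$ is at most $\mu\|v\|_\Omega$ with $\mu=2^{l-L}h^2/N$. The exact time step is nonexpansive in $L^2(\Omega)$, and $N\mu\le1$. So the computed values stay bounded by $C\|g\|$, and the errors add up to at most $CN\mu\|g\|$. This proves the claim.

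*(iii) Steps 1 and 3.* On a simplex, $\Phi$ of an affine function is affine on at most three pieces, cut out by parallel hyperplanes. Its moments therefore cost $O(1)$ operations. A point can be located in all the nested meshes and time grids in $O(L)$ operations. This gives the values $\hat p(z_i)$ at cost $O(ML)$, and proves the last claim of the theorem.

By (ii), $F_1$ and $F_3$ can be evaluated on bounded subsets of $W_c$ with error $O(h^2)$ at cost $O(ML)$. Start the contraction of Lemma 3.4 at zero, where $\|F(0)\|\le C$. After $O(L)$ iterations the error is $O(h^2)$. Steps 1 and 3 thus cost $O(ML^2)$.

*(iv) Step 2.* Compute the moments of $B\Phi(\Pi_{N_l}\tilde p)$ on the mesh of level $\max\{l,L/2\}$ with $\min\{N_l,N_c\}$ time intervals. Then transfer them to $W_{l,N_l}$. This costs $O(M+n_l)$ for each $l$.

Write $\hat y=\sum_kv_k$ with $v_k\in W_{k,N_k}$. Its moments against all the spaces $W_{l,N_l}$ are found in two sweeps, using that $N_l$ is nonincreasing.

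- The moments of $\sum_{k\ge l}v_k$ are obtained from those for $l+1$ by restricting in space, subdividing in time, and adding the moments of $v_l$.
- The function $\Pi_{N_l}\sum_{k<l}v_k$ is obtained from the one for $l-1$ by adding $v_{l-1}$, averaging in time, and prolonging in space.

Both sweeps cost $O(\sum_ln_l)$. With (3.14), the total work of the method is
$$O\Big(ML^2+\sum_{l=0}^Ln_l\,(1+L-l+\log N_l)\Big)=O(n(h)L).$$
Now let $d=3$ and $s>2/3$. Then $\log N_l\le C(1+L-l)$, and the bound (3.13) decays geometrically in $L-l$. Also $ML^2\le Ch^{-5/2}L^2$. The total is therefore $O(h^{-3})$.

*(v) Effect of inexact solves.* Let $\tilde p\in W_c$ be computed with error $O(h^2)$, and keep the definition $\tilde u=\Phi(\tilde p)$. Then (3.8) remains true, and the right side of (3.10) gains a term $Ch^2$. This adds only $Ch^2\sum_lh_l^2$ in the proof of (3.9). The errors in Step 2 sum to $Ch^2\sum_l2^{l-L}\le Ch^2$. Hence (3.8) and (3.9) hold for the computed functions, which do not depend on the random points. The proof of Theorem 3.4 applies to them, and the inexact solution of Step 3 adds $O(h^2)$. ∎

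For $d=3$ and $s>2/3$ we have $N_L=2$. The finest mesh is then used for two forward and two backward time steps.

## 4. Examples and lower bounds

In this section $B=I$, $u_a<0<u_b$, and $\varepsilon$ is small. Data satisfying Assumption 2.1 are called admissible. An algorithm may be randomized, may choose its linear functionals adaptively, and may process their values in any measurable way.

**Theorem 4.1.** *In (c) and (d), let $\Lambda$ be sufficiently large.*

*(a) If an algorithm uses at most $n$ functionals and has root mean square control error at most $\varepsilon$ for all admissible data, then $n\ge c\varepsilon^{-\gamma}$, with $\gamma$ from (1.3).*

*(b) Let $V\subset L^2(\Omega)$ and $V'\subset L^2(0,T)$ be subspaces. If the adjoint states of all admissible data lie within $\varepsilon$ of $V\otimes V'$, then $\dim(V\otimes V')\ge c\varepsilon^{-d/2-1/(1+s)}$.*

*(c) If the optimal controls of all admissible data lie within $\varepsilon$ of a linear space of dimension $n$, then $n\ge c\varepsilon^{-2(d+1)/3}$.*

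*(d) Suppose that a quadrature rule with $n$ fixed nodes and weights integrates every continuous optimal control of admissible data over $Q$ with error at most $\varepsilon$. Then $n\ge c\varepsilon^{-2(d+1)/5}$.*

The four examples below prove the four parts. They share one construction. For $q\in C_c^\infty(Q)$, put
$$u=\max\{u_a,\min\{u_b,q\}\},\qquad f=-u,\qquad y_d=-\alpha(q_t+\Delta q),\qquad y_0=0. \tag{4.1}$$
Then $y=0$, $p=-\alpha q$ and $u$ solve (2.2).

Fix a box $Q'=\Omega'\times I'$ with closure in $Q$. Divide $\Omega'$ into $k^d$ equal boxes and $I'$ into $k_0$ equal intervals. Let $\phi_i(x)$ and $\psi_j(t)$ be scaled copies of fixed nonzero smooth bumps with values in $[0,1]$, supported inside these boxes and intervals.

Put $m=k^dk_0$, and consider $q=\sum_{i,j}q_{ij}\phi_i\psi_j$. Disjointness of the supports and interpolation give
$$\|q\|^2=\frac{c_1}m\sum_{i,j}q_{ij}^2,\qquad \|q\|_s+\|q_t+\Delta q\|_s\le Ck_0^s(k^2+k_0)\|q\|, \tag{4.2}$$
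with a constant $c_1>0$. In particular, $\max|q|\le Cm^{1/2}\|q\|$.

**Example 4.1 (arbitrary algorithms).** We use the classical averaging argument for randomized methods; see [22]. Take $k_0=1$ if $s\ge2/d$, and $k_0=k^2$ otherwise. Then $k_0^s(k^2+k_0)\le2m^{1/\gamma}$. Choose the smallest $k$ with $m\ge\max\{2n,m_0\}$, where $m_0$ is a large constant.

Let $q_{ij}=cm^{-1/\gamma}g_{ij}$, where $g$ is a standard Gaussian vector in $\mathbb R^m$ and $c$ is small. Give the algorithm the data $f=-q$, $y_d=-\alpha(q_t+\Delta q)$, $y_0=0$, which are linear in $g$.

With probability at least $3/4$, we have $|g|^2\le2m$ and $u_a\le q\le u_b$. On this event the data are admissible by (4.2), and the optimal control is $q$.

Now condition on the internal randomness of the algorithm and on the observed values. By induction over the observations, $g$ is then a standard Gaussian vector on an affine subspace of dimension at least $m-n\ge m/2$. Its distance from any fixed point is at least $\sqrt m/2$ with probability at least $3/4$. Project the output onto the span of the $\phi_i\psi_j$ and use (4.2). With that probability, the output differs from $q$ by at least $cm^{-1/\gamma}$.

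Both events occur together with probability at least $1/2$. By Fubini's theorem, there are admissible data for which the error is at least $cm^{-1/\gamma}$ with probability at least $1/2$. Since $m\le C(n+1)$, this proves (a).

**Example 4.2 (tensor product spaces).** Take $k_0=1$ and the smallest $k$ with $k^d>\dim V$. Some $q$ in the span of the bumps is orthogonal to $V\otimes V'$ and has norm $ck^{-2}$. For small $c$, (4.2) shows that $u_a\le q\le u_b$ and that the data (4.1) are admissible. Since $p=-\alpha q$,
$$\varepsilon\ge c(1+\dim V)^{-2/d}.$$
Taking instead $k=1$, $k_0=1+\dim V'$ and $\|q\|=ck_0^{-1-s}$ gives $\varepsilon\ge c(1+\dim V')^{-1-s}$. Together these prove (b).

**Example 4.3 (linear control spaces).** The width exponent used here is known for ridge functions [23]; we include a short proof.

Let $\mathcal B\subset Q'$ be a ball with centre $z_0$ and radius $\varrho\le(u_b-u_a)/2$. Let $\chi\in C_c^\infty(Q)$ equal $1$ on $Q'$. For a unit vector $\omega\in\mathbb R^{d+1}$ and $|\beta|\le\varrho$, use (4.1) with
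$$q=\chi\,\big(u_b+\omega\cdot(z-z_0)-\beta\big).$$
The data are uniformly bounded in $\mathcal H^1$. On $\mathcal B$ the control is $u_b+\min\{0,\omega\cdot(z-z_0)-\beta\}$.

Let $|\beta|\le\varrho/2$. The fourth central difference of these controls in $\beta$, with step $\theta\le\varrho/8$, equals on $\mathcal B$
$$v_{\omega,\beta}(z)=\theta\,\Psi\big((\omega\cdot(z-z_0)-\beta)/\theta\big).$$
Here $-\Psi$ is the second difference of the unit hat function. Thus $\|v_{\omega,\beta}\|_{L^2(\mathcal B)}^2\ge c\theta^3$, and the Fourier transform satisfies
$$|\mathcal F\Psi(\xi)|^2\le C\min\{|\xi|^4,1\}\le C|\xi|^d.$$
For $w\in L^2(\mathcal B)$, extended by zero, Plancherel's theorem in $\beta$ and polar coordinates give
$$\int_{|\omega|=1}\int_{\mathbb R}|(v_{\omega,\beta},w)|^2\,d\beta\,d\omega=C\theta^4\int_{\mathbb R^{d+1}}\frac{|\mathcal F\Psi(\theta|\xi|)|^2}{|\xi|^d}\,|\mathcal Fw(\xi)|^2\,d\xi\le C\theta^{d+4}\|w\|^2.$$

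Restrict the given space to $\mathcal B$, and sum this bound over an orthonormal basis. Some $v_{\omega,\beta}$ with $|\beta|\le\varrho/2$ then has a projection onto that space of squared norm at most $Cn\theta^{d+4}$. For $\theta=c(n+1)^{-1/(d+1)}$ with small $c$, its distance from the space is at least $c\theta^{3/2}$. As a fourth difference of optimal controls, it has distance at most $16\varepsilon$. This proves (c).

**Example 4.4 (fixed quadrature rules).** Take $k_0=k$, with $k\ge1$ minimal such that $k^{d+1}\ge2n$. Put $\nu=(u_b-u_a)k^{-2}$. For vectors $a,a'$ with entries in $\{0,1\}$, let $u_{a,a'}$ be the control (4.1) for
$$q=\chi\Big(u_b+\nu\sum_ja_j'\psi_j(t)-\nu\sum_ia_i\phi_i(x)\Big).$$
The expression in brackets has bounded derivatives up to order two, and its mixed space-time derivatives vanish. So the data are uniformly bounded in $\mathcal H^1$. Checking each box, and the complement of $Q'$, gives
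$$u_{a,a'}-u_{a,0}-u_{0,a'}+u_{0,0}=\nu\sum_{i,j}a_ia_j'\min\{\phi_i,\psi_j\}.$$

Let $e_{ij}$ be the quadrature error for $\nu\min\{\phi_i,\psi_j\}$. Then $|\sum a_ia_j'e_{ij}|\le4\varepsilon$. For vectors with entries $\pm1$, the same sum is therefore at most $16\varepsilon$ in modulus. At least half of the boxes have no node in their interior, so $\sum_{i,j}|e_{ij}|\ge ck^{-2}$.

Choose the signs $a_j'$ at random, and then choose the signs $a_i$ to maximize the sum. Khintchine's inequality gives
$$16\varepsilon\ge c\sum_i\Big(\sum_je_{ij}^2\Big)^{1/2}\ge ck^{-1/2}\sum_{i,j}|e_{ij}|\ge ck^{-5/2}.$$
This proves (d) and completes the proof of Theorem 4.1. ∎

Taking $h^2\simeq\varepsilon$ in Theorems 3.4 and 3.5, and using Theorem 4.1(a), we obtain the following result.

**Corollary 4.1.** *Let $B=I$ and $u_a<0<u_b$. In the cost model of Section 3.3, consider the least worst-case cost at which a randomized algorithm reaches root mean square control error $\varepsilon$ for all admissible data. This cost lies between $c\varepsilon^{-\gamma}$ and $C\varepsilon^{-\gamma}\log^{\ell}(1/\varepsilon)$, where*
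$$\ell=0\ \text{ for }s>2/d,\qquad \ell=2+d/2\ \text{ for }s=2/d,\qquad \ell=1\ \text{ for }s<2/d.$$

## 5. Conclusion

Under Assumption 2.1, two coarse control problems and two linear sparse-grid solves give the error $O(h^2)$ in $L^2(Q)$, in mean square and with exponential tails. The proof uses only one time derivative of the control, so its kinks cause no loss. For $s\ge2/d$ the work is that of a stationary problem, up to logarithms when $s=2/d$. For $B=I$ and $u_a<0<u_b$, the exponent (1.3) is optimal.

Theorem 4.1(d) concerns only fixed rules applied to the control itself. Whether some deterministic algorithm attains the same operation count remains open, as do the sharp powers of the logarithms and the extension to nonlinear state equations. The results are theoretical; no numerical experiments were performed.
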